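# Finding the Mixed Equilibria of Supermodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine the cost of finding all Nash equilibria, pure and mixed, to within $\varepsilon$ in payoffs, in supermodular games with at most $K$ totally ordered strategies per player and payoffs in $[0,1]$. With two players, time $O(K)+2^{O(1/\sqrt\varepsilon)}$ suffices, and an example shows that the order of the exponent is optimal. With any larger fixed number of players, time $(K/\varepsilon)^{O(1/\sqrt\varepsilon)}$ suffices, and the order of the exponent of $K$ is optimal under the Exponential Time Hypothesis.

## 1. Introduction

I show how far the search for all equilibria in supermodular games can be extended from pure to mixed strategies.

Echenique (2007) gives an algorithm that finds every pure equilibrium of a game with strategic complementarities (GSC). For two players with strict preferences and $K$ totally ordered strategies each, a version of it takes $O(K^2)$ time (his Theorem 10). He leaves mixed equilibria aside because they are unstable under learning (Echenique and Edlin, 2004). One may still ask whether complementarities help to find them.

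For exact computation they do not. Every $m\times m$ bimatrix game reappears, equilibrium for equilibrium, inside an $(m+1)\times(m+1)$ game of the kind covered by Echenique's Theorem 10 (Proposition 5).

For approximate computation they help by an amount that can be determined. Consider supermodular games with totally ordered strategies and payoffs in $[0,1]$. I ask for an *$\varepsilon$-list*: a set of well-supported $\varepsilon$-equilibria such that every exact equilibrium is matched by a member of the set, in the sense that each pure strategy earns the same payoff against both, up to $\varepsilon$. There are four main results.

1. With two players, an $\varepsilon$-list can be found in time $O(K)+2^{O(1/\sqrt\varepsilon)}$ (Theorem 4).
2. In some two-player games every $\varepsilon$-list has $2^{\Omega(1/\sqrt\varepsilon)}$ members (Theorem 6).
3. The length of the list is not the only obstacle. Under the Exponential Time Hypothesis (ETH), time $2^{o(1/\sqrt\varepsilon)}\mathrm{poly}(K)$ does not suffice to tell a game with an equilibrium that pays both players $1/2$ from one whose well-supported $\varepsilon$-equilibria all pay at most $1/4$ (Theorem 8).
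4. With any fixed number $n\ge3$ of players, time $(K/\varepsilon)^{O(1/\sqrt\varepsilon)}$ suffices. Under ETH, time $f(\varepsilon)K^{o(1/\sqrt\varepsilon)}$ does not, for any computable $f$ (Theorems 9 and 10).

All the lower bounds hold with strict preferences. The upper bounds assume cardinal complementarities, and the first result is false for ordinal GSC (Proposition 7).

Earlier work on the complexity of supermodular games and monotone maps concerns pure equilibria and fixed points; see Etessami, Papadimitriou, Rubinstein, and Yannakakis (2020) and Müller (2023). I know of no earlier lower bound for approximating the mixed equilibria of these games. In general bimatrix games, the method of Lipton, Markakis, and Mehta (2003) takes time $K^{O(\log K/\varepsilon^2)}$. Conditional lower bounds for general games are due to Braverman, Ko, and Weinstein (2015), Deligkas, Fearnley, and Savani (2018), and Golowich (2026), among others.

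The closest algorithms are those of Alon, Lee, Shraibman, and Vempala (2013) and Alon, Lee, and Shraibman (2014). They cover the possible payoff vectors by small sets and solve a linear program for each set, and I use the same scheme. A matrix of approximate rank $r$ has a cover of size $(1/\varepsilon)^{O(r)}$. Merging similar rows shows that a supermodular matrix has approximate rank $O(1/\varepsilon)$, which leads to the exponent $\varepsilon^{-1}\log(1/\varepsilon)$. The cover constructed here has exponent $\varepsilon^{-1/2}$, with no logarithm.

Section 2 contains definitions and the hardness results that I use. Section 3 explains where the square root comes from. Section 4 gives the two-player algorithm, Section 5 three examples, and Section 6 the two-player hardness theorem. Section 7 treats more players.

## 2. Preliminary Definitions and Results

### 2.1. Basic definitions and notation

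Player $i\in\{1,\dots,n\}$ has a totally ordered set $S_i$ of $K_i\le K$ strategies and a payoff function $u_i$. Unless I say otherwise, $S_i=\{1,\dots,K_i\}$.

The game is *supermodular* if each $u_i$ has *increasing differences*: for $s_i<s_i'$, the difference $u_i(s_i',s_{-i})-u_i(s_i,s_{-i})$ is nondecreasing in $s_{-i}$. It is enough to check this for consecutive $s_i,s_i'$. The game is a *GSC* if each such difference, once nonnegative, stays nonnegative as $s_{-i}$ increases, and once positive, stays positive. Every supermodular game is a GSC.

Preferences are *strict* if each $u_i(\cdot,s_{-i})$ is one-to-one. The game is *normalized* if all payoffs lie in $[0,1]$. In two-player games I always write a player's own strategy first. The norm $\|\cdot\|$ is the maximum norm, and $\mathbf 1[\cdot]$ is an indicator.

### 2.2. The problem

For a profile $\sigma$ of mixed strategies, let $U_i(s,\sigma)$ be the expected payoff to $i$ from the pure strategy $s$. The *regret* of $s$ is $\max_{s'}U_i(s',\sigma)-U_i(s,\sigma)$. Call $\sigma$ an *$\varepsilon$-equilibrium* if every strategy used with positive probability has regret at most $\varepsilon$. This is the well-supported notion. Let
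$$d(\sigma,\tau)=\max_i\max_{s\in S_i}|U_i(s,\sigma)-U_i(s,\tau)|.$$
Regrets at $\sigma$ and at $\tau$ differ by at most $2d(\sigma,\tau)$.

An *$\varepsilon$-list* is a finite set of $\varepsilon$-equilibria that contains, for every Nash equilibrium $\sigma$, some $\tau$ with $d(\sigma,\tau)\le\varepsilon$. In particular, it reproduces every vector of equilibrium payoffs to within $2\varepsilon$.

Payoffs are rational, and an algorithm obtains them by payoff-function evaluations. Running times omit a factor polynomial in $\log K$ and in the bit length of a payoff. Throughout, $0<\varepsilon\le1/2$.

### 2.3. Auxiliary results

ETH states that, for some $c>0$, satisfiability of 3-CNF formulas in $v$ variables cannot be decided in time $O(2^{cv})$.

**Lemma 1 (Impagliazzo, Paturi, and Zane, 2001).** *Under ETH, satisfiability of 3-CNF formulas with $m$ variables and clauses in total cannot be decided in time $2^{o(m)}$.*

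**Lemma 2 (Chen, Huang, Kanj, and Xia, 2006).** *Under ETH, there is no computable $f$ for which one can decide in time $f(k)M^{o(k)}$ whether a graph on $M$ vertices has a clique of size $k$.*

I also need a way to group strategies. Let $1,\dots,k$ carry nonnegative weights $w(1),\dots,w(k)$ with sum $W$, and let $\eta>0$. Group the indices $j$ by the value of $\lfloor(w(1)+\dots+w(j))/\eta\rfloor$. This gives at most $W/\eta+1$ intervals, which I call *$\eta$-blocks*. In each block, the elements other than the first have total weight less than $\eta$.

## 3. How it works

This section is informal; the proofs begin in Section 4.

The mixed second differences of a supermodular payoff matrix are nonnegative, and their sum telescopes. So a normalized matrix has a fixed budget of complementarity, however many strategies there are.

The algorithm uses the budget to describe an opponent's mixed strategy in two stages. The first stage gives its distribution function to within about $1/q$ on average, where strategies are weighted by their share of the budget. Distribution functions are monotone, so this takes $O(q)$ bits. What remains unknown about one's own payoffs is then a *monotone* function of one's own strategy, with total rise $O(1/q)$. The second stage describes that function to within $\varepsilon$, in about $1/(q\varepsilon)$ bits. The sum is smallest when $q$ is about $1/\sqrt\varepsilon$.

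The lower bounds spread the budget evenly. A game with $m$ parts gives each part a share $1/m$ of the complementarity and a share $1/m$ of the probability. Each part then moves payoffs by about $1/m^2$, so $1/\sqrt\varepsilon$ parts remain visible at precision $\varepsilon$.

To encode a formula one also needs interactions that are not complementary. I obtain them by laying the strategies out twice, symmetrically about $0$. A correction that is odd in each player's strategy makes the game supermodular. The correction has mean zero against symmetric mixed strategies, and it must have small mean whenever $0$ is nearly a best response.

## 4. The Algorithm

The main step is a covering lemma. Each of its stages uses the standard count of monotone step functions (see van der Vaart and Wellner, 1996, Section 2.7). The resulting exponent is the one Bronshtein (1976) found for convex functions of one variable.

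**Lemma 3.** *Let $A$ be a matrix with at most $K$ rows and columns, entries in $[0,1]$, and increasing differences. Let $q$ be a positive integer. The simplex $\Delta$ of probability distributions on the columns is a union of $2^{O(q)}$ polytopes, called cells, such that:*

1. *each cell is obtained from the nonnegative orthant by confining each of at most $8q+2$ linear functions to a closed interval;*
2. *$\|Ay-Ay'\|\le 2/q^2$ whenever $y$ and $y'$ are in the same cell.*

*The cells can be listed in time $2^{O(q)}\mathrm{poly}(K)$.*

*Proof.* For $a,b\ge2$, put
$$\mu(a,b)=A(a,b)-A(a-1,b)-A(a,b-1)+A(a-1,b-1)\ge0,$$
and put $\mu(a,b)=0$ if $a=1$ or $b=1$. Then
$$A(s,t)=A(s,1)+A(1,t)-A(1,1)+\sum_{a\le s,\ b\le t}\mu(a,b),$$
so $\sum_{a,b}\mu(a,b)\le2$. With $G_y(b)=\sum_{t\ge b}y(t)$, we get, for $y\in\Delta$,
$$(Ay)(s)=A(s,1)-A(1,1)+(Ay)(1)+\sum_{a\le s}\sum_b\mu(a,b)G_y(b).\tag{1}$$

**Step 1: the distribution function.** Give column $b$ the weight $\nu(b)=\sum_a\mu(a,b)$. There are $p\le2q+1$ $(1/q)$-blocks of columns; let $1=t_1<\dots<t_p$ be their first elements. For integers $q=k_1\ge k_2\ge\dots\ge k_p\ge k_{p+1}=0$, let
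$$P_k=\{y\in\Delta:\ k_l\le qG_y(t_l)\le k_l+1\text{ for }l=2,\dots,p\}.$$
These sets cover $\Delta$, and there are $\binom{p-1+q}{q}\le2^{3q}$ of them.

Fix $k$. If $b=t_l$, put $g(b)=k_l/q$ and $h(b)=1/q$. For any other $b$ in block $l$, put $g(b)=k_{l+1}/q$ and $h(b)=(k_l-k_{l+1}+1)/q$. Since $G_y$ is nonincreasing,
$$0\le G_y(b)-g(b)\le h(b)\qquad\text{for all }y\in P_k\text{ and all }b.\tag{2}$$
Counting first elements and other elements separately,
$$\sum_b\nu(b)h(b)\le\frac2q+\sum_{l=1}^p\frac{k_l-k_{l+1}+1}{q^2}=\frac2q+\frac{q+p}{q^2}\le\frac6q.\tag{3}$$

**Step 2: the remainder.** For $y\in P_k$, define
$$H_y(s)=(Ay)(1)+\sum_{a\le s}\sum_b\mu(a,b)\bigl(G_y(b)-g(b)\bigr).$$
By (1), the vector $Ay-H_y$ does not depend on $y$. Give row $a$ the weight $\rho(a)=\sum_b\mu(a,b)h(b)$. By (2) and (3),
$$0\le H_y(1)\le1,\qquad 0\le H_y(s)-H_y(s-1)\le\rho(s),\qquad\sum_a\rho(a)\le6/q.$$
There are $p'\le6q+1$ $(1/q^2)$-blocks of rows; let $1=r_1<\dots<r_{p'}$ be their first elements. The integers $j_l=\lfloor q^2H_y(r_l)\rfloor$ satisfy
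$$0\le j_1\le q^2,\qquad j_1\le j_2\le\dots\le j_{p'}\le j_1+6q.$$
At most $(q^2+1)2^{12q}$ integer sequences satisfy these inequalities. For each of them, take as a cell
$$\{y\in P_k:\ j_l\le q^2H_y(r_l)\le j_l+1\text{ for all }l\}.$$

**Step 3: conclusion.** The cells cover $\Delta$, their number is $2^{O(q)}$, and the description above lists them in the stated time. A cell constrains the total mass of $y$, the $p-1$ values $G_y(t_l)$ with $l\ge2$, and the $p'$ values $(Ay)(r_l)$. That is at most $8q+2$ linear functions.

If row $s$ is in block $l$, then $j_l\le q^2H_y(s)\le j_l+2$ throughout the cell. Hence $\|Ay-Ay'\|=\|H_y-H_{y'}\|\le2/q^2$ for $y,y'$ in the cell. $\square$

Now let $\Gamma$ be a normalized two-player supermodular game. Player 1 has payoffs $A(s,t)$ and player 2 has payoffs $B(t,s)$, where $s\in S_1$ and $t\in S_2$.

**Algorithm 1.** *Let $q=\lceil\sqrt{12/\varepsilon}\,\rceil$ and $\eta=1/q^2$.*

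1. *Label each $s\in S_1$ by the three numbers $A(s,K_2)-A(s,1)$, $B(1,s)$ and $B(K_2,s)$, each rounded down to a multiple of $\eta$. Among strategies with the same label, keep one that maximizes $A(s,1)$. Treat $S_2$ symmetrically, also using the payoffs of $\Gamma$. Let $\Gamma^*$ be the game on the strategies kept.*
2. *Apply Lemma 3 to the two payoff matrices of $\Gamma^*$, so that each player's mixed strategies are covered by the cells of her opponent's matrix.*
3. *For each nonempty cell $P$ of player 1 and each nonempty cell $Q$ of player 2, choose $(x^0,y^0)\in P\times Q$. Let $T_i$ be the set of strategies of $i$ whose regret in $\Gamma^*$ at $(x^0,y^0)$ is at most $7\eta$. By linear programming, look for $x'\in P$ supported in $T_1$ and $y'\in Q$ supported in $T_2$. If both exist, output $(x',y')$.*

**Theorem 4.** *In every normalized two-player supermodular game, Algorithm 1 finds an $\varepsilon$-list with $2^{O(1/\sqrt\varepsilon)}$ members, in time $O(K)+2^{O(1/\sqrt\varepsilon)}$.*

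*Proof.* There are $O(q^6)$ labels. So step 1 takes time $O(K)+\mathrm{poly}(q)$, and $\Gamma^*$ has size $\mathrm{poly}(q)$. It is supermodular, being a restriction of $\Gamma$. The bounds on time and length follow from Lemma 3.

Write $s^*$ for the strategy kept in place of $s$. The function $t\mapsto A(s,t)-A(s^*,t)$ is monotone, its two end values differ by at most $\eta$, and it is nonpositive at $t=1$. The function $t\mapsto B(t,s)-B(t,s^*)$ is monotone, and both its end values lie in $[-\eta,\eta]$. Therefore:

(a) the values of $A(s,\cdot)-A(s^*,\cdot)$ are at most $\eta$, and lie in an interval of length $\eta$;

(b) $|B(t,s)-B(t,s^*)|\le\eta$ for all $t$.

The same statements hold with the players exchanged.

**Step 1: every output is an $\varepsilon$-equilibrium.** In $\Gamma^*$, the profiles $(x',y')$ and $(x^0,y^0)$ are at distance at most $2\eta$. So the strategies used in $(x',y')$ have regret at most $11\eta$ in $\Gamma^*$. By (a), their regret in $\Gamma$ is at most $12\eta\le\varepsilon$.

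**Step 2: every equilibrium is matched.** Let $(x,y)$ be a Nash equilibrium of $\Gamma$. Obtain $(x^*,y^*)$ by moving the probability of each strategy to the strategy kept in its place. By (a), the strategies used in $(x^*,y^*)$ have regret at most $\eta$ at $(x,y)$. By (b), the two profiles are at distance at most $\eta$. So these strategies have regret at most $3\eta$ at $(x^*,y^*)$, in $\Gamma$ and hence in $\Gamma^*$.

Take cells $P\ni x^*$ and $Q\ni y^*$. The same strategies have regret at most $7\eta$ in $\Gamma^*$ at $(x^0,y^0)$. Thus $x^*$ and $y^*$ are feasible for the two linear programs, and the algorithm outputs some $(x',y')\in P\times Q$.

For each kept strategy $s^*$ we have $|(Ay'-Ay^*)(s^*)|\le2\eta$. By (a), $|(Ay'-Ay^*)(s)|\le3\eta$ for every $s\in S_1$. Hence $\|Ay'-Ay\|\le4\eta\le\varepsilon$, and likewise for player 2. $\square$

## 5. Examples

The three examples show that Theorem 4 needs the error $\varepsilon$, the exponent $1/\sqrt\varepsilon$, and more than ordinal complementarities.

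### 5.1. Exact equilibria

The following construction is in the spirit of Smale's (1976) embedding of arbitrary dynamics in a competitive system with one more dimension.

**Proposition 5.** *From any $m\times m$ bimatrix game one can construct, in polynomial time, a two-player supermodular game with strict preferences on $\{0,\dots,m\}^2$ whose only pure equilibria are $(0,0)$ and $(m,m)$. Conditioning each player's strategy on not being $0$ is a bijection from its other equilibria onto the equilibria of the given game.*

*Proof.* Normalize the given payoffs $A_1,A_2$ to $[0,1]$. Put $u_i(0,t)=0$ for all $t$, and for $s,t\ge1$ put
$$u_i(s,0)=-s,\qquad u_i(s,t)=s\bigl(A_i(s,t)+2mt\bigr).$$
The difference $u_i(s,t)-u_i(s-1,t)$ equals $-1$ at $t=0$. For $t\ge1$ it lies in $[2mt-m+1,\,2mt+m]$. So it increases with $t$, and the game is supermodular. Moreover, $u_i(\cdot,0)$ is strictly decreasing, and $u_i(\cdot,t)$ is strictly increasing for $t\ge1$.

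It follows that preferences are strict. It also follows that an equilibrium in which some player uses $0$ with probability one is $(0,0)$, and that one in which some player never uses $0$ is $(m,m)$.

In any other equilibrium both players use $0$ with probability in $(0,1)$. Let $i$'s opponent use $0$ with probability $p\in(0,1)$, and otherwise play the distribution $y$ on $\{1,\dots,m\}$, with mean $\bar y$. Strategy $s\ge1$ earns
$$s\bigl[-p+(1-p)\bigl((A_iy)(s)+2m\bar y\bigr)\bigr],$$
while strategy $0$ earns zero. So a proper mixture of $0$ and a distribution $x$ on $\{1,\dots,m\}$ is a best response if and only if the bracket is nonpositive for all $s$ and zero on the support of $x$. Equivalently, $x$ is a best response to $y$ in the given game, and
$$\frac p{1-p}=\max_s(A_iy)(s)+2m\bar y.$$
For each $y$, this equation has exactly one solution $p\in(0,1)$. $\square$

Finding an equilibrium of a bimatrix game is PPAD-hard (Chen, Deng, and Teng, 2009). So it is PPAD-hard to find even one of the equilibria that Echenique's algorithm omits, in games where such an equilibrium is known to exist.

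### 5.2. A minimum-effort game

The next example is the game of Van Huyck, Battalio, and Beil (1990), with a concave cost of effort.

**Theorem 6.** *Let $\varepsilon\le1/128$ and $K=\lfloor1/\sqrt{32\varepsilon}\rfloor$. There is a normalized $K\times K$ supermodular game with strict preferences in which every $\varepsilon$-list has at least $2^K-1$ members.*

*Proof.* Let $N=K-1\ge1$, and take a prime $p$ with $2N<p\le4N$. Both players choose from $\{0,\dots,N\}$ and receive
$$u(s,t)=\min\{s,t\}-(s-s^2/p)=s^2/p-\max\{s-t,0\}.$$
The game is supermodular. A tie between $s<s'$ would require $p$ to divide $(s'-s)(s'+s)$, which is impossible. So preferences are strict.

For nonempty $T=\{s_1<\dots<s_k\}\subseteq\{0,\dots,N\}$, let $y_T$ be the distribution on $T$ with
$$\Pr(t\le s_l)=(s_l+s_{l+1})/p\qquad(l<k).$$
These numbers increase with $l$ and lie in $(0,1)$, so $y_T$ is well defined. Let $U_T(s)$ be the payoff of $s$ against $y_T$. The expectation of $\max\{s-t,0\}$ has slope $\Pr(t\le s_l)$ on $[s_l,s_{l+1}]$, slope $0$ below $s_1$, and slope $1$ above $s_k$. Hence
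$$\begin{aligned}
U_T(s)-U_T(s_l)&=-(s-s_l)(s_{l+1}-s)/p&&\text{if }s_l\le s\le s_{l+1},\\
U_T(s)-U_T(s_1)&=-(s_1^2-s^2)/p&&\text{if }s<s_1,\\
U_T(s)-U_T(s_k)&=-(s-s_k)(p-s-s_k)/p&&\text{if }s>s_k.
\end{aligned}$$
Thus $(y_T,y_T)$ is an equilibrium, and every strategy outside $T$ has regret at least $1/p$.

Let $T\ne T'$, say with $s\in T\setminus T'$, and take $s'\in T'$. Then $U_T(s)-U_T(s')\ge0$, while $U_{T'}(s)-U_{T'}(s')\le-1/p$. So $\|U_T-U_{T'}\|\ge1/(2p)$.

Normalize by replacing $u$ with $(u+N)/(2N)$. The $2^K-1$ equilibria are then at mutual distance at least $1/(16N^2)>2\varepsilon$. No profile is within $\varepsilon$ of two of them. $\square$

These equilibria differ in their incentives. Of any two, one uses a strategy that has regret greater than $4\varepsilon$ at the other.

### 5.3. Ordinal complementarities

**Proposition 7.** *Let $k\ge1$ and $b\ge4$ be integers, and let $K=2kb$. There is a normalized $K\times K$ GSC with strict preferences in which every $\varepsilon$-list with $\varepsilon<1/(128k)$ has at least $(K/2k)^k$ members.*

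*Proof.* Both players choose from $\{K+1,\dots,2K\}$. Let $u(s,t)=s$ if $s\le t$, and $u(s,t)=-s$ otherwise. For $s<s'$, the difference $u(s',t)-u(s,t)$ is negative when $t<s'$ and positive when $t\ge s'$. So this is a GSC with strict preferences.

Divide the strategies into $2k$ intervals of length $b$. Let $T=\{s_1<\dots<s_k\}$ contain one element from each odd-numbered interval. There are $b^k$ such sets. Define $y_T$ on $T$ by $\Pr(t\ge s_l)=(1+s_1/s_l)/2$.

If $s_l$ is the least element of $T$ that is at least $s$, then $s$ earns $U_T(s)=ss_1/s_l$ against $y_T$. If $s>s_k$, it earns $-s$. The maximum, $s_1$, is attained on $T$, so $(y_T,y_T)$ is an equilibrium.

For $s\in T$ we have $U_T(s)-U_T(s+1)\ge b/2$. For $s\notin T$ with $s<2K$ we have $|U_T(s)-U_T(s+1)|\le1$. Thus, for $T\neq T'$,
$$\|U_T-U_{T'}\|\ge(b/2-1)/2\ge b/8.$$
After normalizing to $(u+2K)/(4K)$, the equilibria are at mutual distance at least $1/(64k)>2\varepsilon$. $\square$

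## 6. How fast can any algorithm be?

Theorem 6 leaves open whether a single question about the equilibria can be answered much faster than by running Algorithm 1. I now show that, under ETH, the question of the best equilibrium payoff cannot. The use of literals as strategies, with deviations that enforce their frequencies, follows Conitzer and Sandholm (2008). The new step is to make the game supermodular while keeping its payoffs of order $m$.

**Theorem 8.** *Let $\varphi$ be a 3-CNF formula with $m$ variables and clauses in total, and let $\varepsilon=1/(12200\,m^2)$. One can construct in polynomial time a symmetric, normalized, two-player supermodular game, with strict preferences and $K=O(m)$, such that:*

1. *if $\varphi$ is satisfiable, some Nash equilibrium pays both players $1/2$;*
2. *if $\varphi$ is not satisfiable, every $\varepsilon$-equilibrium pays each player at most $1/4$.*

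*Hence, under ETH, no algorithm distinguishes games of these two kinds in time $2^{o(1/\sqrt\varepsilon)}\mathrm{poly}(K)$.*

*Proof.* I first construct an auxiliary symmetric game $w$ and analyze it. I then break ties and normalize.

**Step 1: the formula.** Create one *item* for each of the two literals of each variable. Create also an item $(C,\ell)$ for each clause $C$ and each literal $\ell$ in $C$. The items fall into $m$ *groups*, one for each variable and one for each clause, and each group has at most three items. Number the items $1,\dots,J$, and let $L=J+m+1\le5m$.

Each player's strategies are $-2L,\dots,2L$. The strategies $\pm(2j-1)$, for $j\le J$, *carry* item $j$. The probability of an item, or of a group, is the total probability of the strategies that carry it, or one of its members.

Define functions $r_1,\dots,r_L$ of the opponent's strategy $t$:

- If item $j$ is a literal, $r_j(t)=0$.
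- If item $j$ is $(C,\ell)$, then $r_j(t)=-\mathbf 1[t\text{ carries the literal }\neg\ell]$.
- For $g=1,\dots,m$, let $r_{J+g}(t)=\frac1{2m}-\mathbf 1[t\text{ carries an item of group }g]$.
- Let $r_L(t)=\frac12-\mathbf 1[t=0]$.

Each $r_j$ is an even function, with $|r_j|\le1$.

**Step 2: the game.** Let
$$v_j(t)=\operatorname{sgn}(t)\sum_{z=1}^{|t|}|r_j(z)-r_j(z-1)|.$$
Then $v_j$ is odd and integer-valued, and $|v_j|\le6$. Also $v_j(t)-v_j(t-1)=|r_j(t)-r_j(t-1)|$, so both $v_j+r_j$ and $v_j-r_j$ are nondecreasing.

Put $V_0=0$ and $V_j=v_1+\dots+v_j$. Define the payoffs by
$$\begin{aligned}
w(\pm2j,\,t)&=\pm2V_j(t)&&(0\le j\le L),\\
w(\pm(2j-1),\,t)&=r_j(t)\pm\bigl(V_{j-1}(t)+V_j(t)\bigr)&&(1\le j\le L).
\end{aligned}\tag{4}$$
Each difference $w(s,\cdot)-w(s-1,\cdot)$ equals $v_j+r_j$ or $v_j-r_j$ for some $j$. So $w$ is supermodular. Note that $w(0,\cdot)=0$, that $|w|\le12L\le60m$, and that all values of $w$ are multiples of $1/(2m)$.

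**Step 3: a satisfying assignment gives an equilibrium.** Given such an assignment, choose one item from each group. For a variable, choose its true literal. For a clause $C$, choose some $(C,\ell)$ with $\ell$ true. Let $y^\circ$ put probability $1/2$ on $0$, and $1/(4m)$ on each of the $2m$ strategies that carry a chosen item.

Since $y^\circ$ is symmetric about $0$, each $V_j$ has mean zero. Each $r_j$ has mean at most zero. If $j$ is a chosen item, $r_j$ has mean exactly zero, because false literals have probability zero. So no strategy earns more than zero against $y^\circ$, and the strategies in its support earn zero. Thus $(y^\circ,y^\circ)$ is an equilibrium of $w$.

**Step 4: using strategy $0$ gives a satisfying assignment.** Let $\eta=1/(12m)$, and let $(x,y)$ be an $\eta$-equilibrium of $w$ with $x(0)>0$. A bar denotes expectation over $t$ under $y$.

Strategy $0$ earns zero, so $\bar w(s)\le\eta$ for all $s$. The first line of (4) gives $|\bar V_j|\le\eta/2$. The second line then gives
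$$|\bar w(\pm(2j-1))-\bar r_j|\le\eta.\tag{5}$$
Averaging the two signs in the second line of (4) also gives $\bar r_j\le\eta$. For $j>J$, this says that $y(0)\ge1/2-\eta$, and that $y$ gives each group probability at least $1/(2m)-\eta=5\eta$. Since $y(0)>0$, the argument applies with the players exchanged. So $x$ also gives each group positive probability.

For each variable, declare true the literal with the larger probability under $y$, breaking ties arbitrarily. Every true literal has probability at least $5\eta/2$.

Let $C$ be a clause. Then $x$ uses a strategy $s$ that carries some item $j=(C,\ell)$. We have $\bar w(s)\ge\bar w(0)-\eta=-\eta$, so $\bar r_j\ge-2\eta$ by (5). Thus $\neg\ell$ has probability at most $2\eta$ under $y$, and is not true. Hence $\ell$ is true and $C$ is satisfied.

By symmetry, if $\varphi$ is not satisfiable, neither player uses $0$ in any $\eta$-equilibrium of $w$.

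**Step 5: strict preferences and normalization.** Let
$$w'(s,t)=w(s,t)+\frac{s}{500m^2}\Bigl(\mathbf 1[t\ge1]-\frac14\Bigr).$$
The added term has increasing differences, is one-to-one in $s$ for each $t$, and is at most $1/(50m)$ in absolute value. Since the values of $w$ are multiples of $1/(2m)$, the game $w'$ has strict preferences. The added term has mean zero under $y^\circ$, so $(y^\circ,y^\circ)$ remains an equilibrium with payoff zero.

Finally, let
$$u(s,t)=\frac34\,\mathbf 1[t=0]+\frac{w'(s,t)+61m}{488m}.$$
The first term does not affect incentives, and the second lies in $[0,1/4]$. So $u$ is normalized and supermodular, with strict preferences.

If $\varphi$ is satisfiable, $(y^\circ,y^\circ)$ pays $3/8+1/8=1/2$. Suppose that it is not. An $\varepsilon$-equilibrium of $u$ is a $1/(25m)$-equilibrium of $w'$, and hence a $2/(25m)$-equilibrium of $w$. As $2/(25m)<\eta$, Step 4 shows that neither player uses $0$. So each receives at most $1/4$.

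The last assertion of the theorem follows from Lemma 1, since $1/\sqrt\varepsilon=\Theta(m)$. $\square$

Step 4 also shows that no pure equilibrium uses $0$. So when $\varphi$ is satisfiable, the mixed equilibrium $(y^\circ,y^\circ)$ pays each player at least twice what any pure equilibrium pays.

## 7. Games with three or more players

With more players the square root remains, but it moves into the exponent of $K$.

**Theorem 9.** *Fix $n$. In every normalized $n$-player supermodular game, an $\varepsilon$-list can be found in time $(K/\varepsilon)^{O(1/\sqrt\varepsilon)}$. In each of its members, each player uses $O(1/\sqrt\varepsilon)$ strategies. The implied constants depend only on $n$.*

*Proof.* Let $q=\lceil\sqrt{6n/\varepsilon}\,\rceil$ and $R=n(8q+2)$. Start from a Nash equilibrium $\sigma$, and modify the strategies of players $j=1,\dots,n$ in turn, as follows.

For each $i\ne j$, average $u_i$ over the current mixed strategies of the players other than $i$ and $j$. The result is a matrix in $(s_i,s_j)$ to which Lemma 3 applies. Choose a cell of that matrix containing $j$'s current strategy.

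The chosen cells involve at most $R$ linear functions, including total mass. By Carathéodory's theorem for cones, some mixed strategy gives all these functions their current values and uses at most $R$ strategies, all from $j$'s current support. Replace $j$'s strategy with it. This moves the profile a distance of at most $2/q^2$.

Next, round each of these probabilities up or down to a multiple of $1/(Rq^2)$, preserving their sum and leaving zeros unchanged. This moves the profile a further distance of at most $1/q^2$.

The final profile $\tau$ has $d(\sigma,\tau)\le3n/q^2\le\varepsilon/2$. It uses only strategies that $\sigma$ uses, so it is an $\varepsilon$-equilibrium.

There are at most $\bigl(K(Rq^2+1)\bigr)^{nR}$ profiles with supports of size at most $R$ and probabilities that are multiples of $1/(Rq^2)$. Test them all, and output the $\varepsilon$-equilibria. $\square$

The lower bound adapts the reduction of Hansen, Hansen, Miltersen, and Sørensen (2008) from cliques to the minmax value of a general three-player game. The labels and conflicts below are theirs. They force the labels to be uniform through a guessing game, which is not supermodular. I use the reflection of Section 6 instead, at the same order of precision.

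**Theorem 10.** *Assume ETH, and fix $n\ge3$. There is no computable $f$ for which $\varepsilon$-lists of normalized $n$-player supermodular games can be found in time $f(\varepsilon)K^{o(1/\sqrt\varepsilon)}$. This holds even with strict preferences.*

*Proof.* It suffices to treat $n=3$, since further players can be given one strategy each. Take a graph on $M$ vertices and an integer $k\ge2$.

**Step 1: the game.** Players 2 and 3 each choose a pair $(l,v)$, where $l\in\{1,\dots,k\}$ is a *label* and $v$ is a vertex. Identify the pairs with $1,\dots,kM$, in order of increasing label. Two pairs *conflict* if they have equal labels and different vertices, or different labels and vertices that are equal or nonadjacent. Let $\chi(s_2,s_3)$ be the indicator of a conflict.

Let $L=2(k-1)$, and let $e_1,\dots,e_L$ be the functions
$$\mathbf 1[\text{the label of }s_i\text{ exceeds }l]-\frac{k-l}k\qquad(i=2,3;\ \ l=1,\dots,k-1).$$
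They are nondecreasing, never zero, and at most $1$ in absolute value. Put $E_0=0$ and $E_j=e_1+\dots+e_j$. Player 1 chooses from $\{-L,\dots,L\}$. Define
$$w(\pm j,\cdot)=\chi\pm\frac{E_j}k,\qquad w'=w+\frac{s_1e_1}{32k^3},\qquad u_1=\frac{w'+3}7.$$
The difference between the values of $w$ at consecutive strategies of player 1 is some $e_j/k$. So $w$ has increasing differences, and so does $u_1$. The values of $w$ are multiples of $1/k^2$ in $[-2,3]$. The term $w'-w$ is one-to-one in $s_1$ and at most $1/(16k^2)$ in absolute value. So $u_1$ lies in $[0,1]$, and player 1 has strict preferences.

For $i=2,3$, let $u_i=\frac12+\frac{s_i}{2kM}$ if $s_1>0$, and $u_i=\frac12-\frac{s_i}{2kM}$ otherwise. The game is normalized and supermodular, with strict preferences, and $K\le4kM$.

**Step 2: graphs with a clique.** Let $v_1,\dots,v_k$ be a clique. Let players 2 and 3 each mix uniformly over the pairs $(l,v_l)$, and let player 1 mix equally between $0$ and $1$. No conflict occurs, and each $e_j$ has mean zero. So every strategy of player 1 earns $3/7$. Players 2 and 3 are also indifferent among all their strategies. The profile is therefore a Nash equilibrium.

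**Step 3: graphs without a clique.** Suppose there is no clique of size $k$. Fix any mixed strategies of players 2 and 3, and let a bar denote expectation. I claim that $\max_{s_1}\bar w(s_1)>1/(8k^2)$.

If not, $\bar\chi+|\bar E_j|/k\le1/(8k^2)$ for all $j$. Since $\bar\chi\ge0$, it follows that $|\bar e_j|\le1/(4k)$ for all $j$. So players 2 and 3 each use each label with probability at least $1/(2k)$.

For each of the two players and each label, independently draw one strategy conditional on that label. Among the $k^2$ pairs formed by a draw for player 2 and a draw for player 3, at least one is a conflict. Otherwise the two players' vertices would agree label by label and would form a clique. So the $k^2$ conditional probabilities of conflict sum to at least $1$. Then $\bar\chi\ge1/(4k^2)$, a contradiction. This proves the claim.

Consequently, at every profile, some strategy of player 1 earns more than $3/7+1/(112k^2)$ under $u_1$.

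**Step 4: conclusion.** Let $\varepsilon=1/(112k^2)$. By Steps 2 and 3, an $\varepsilon$-list has a member $\tau$ with $\max_sU_1(s,\tau)\le3/7+\varepsilon$ if and only if the graph has a clique of size $k$. Each member can be checked in polynomial time. An algorithm with the stated running time would therefore contradict Lemma 2. $\square$

**Remark 11.** The graph enters this game only through $\chi$, an externality that does not depend on player 1's own strategy. So Theorem 10 uses the requirement that a list reproduce the levels of payoffs, and not only the differences between a player's strategies.

## References

Alon, N., T. Lee, and A. Shraibman (2014): "The Cover Number of a Matrix and its Algorithmic Applications," in *Proceedings of APPROX/RANDOM*.

Alon, N., T. Lee, A. Shraibman, and S. Vempala (2013): "The Approximate Rank of a Matrix and its Algorithmic Applications," in *Proceedings of STOC*.

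Braverman, M., Y. K. Ko, and O. Weinstein (2015): "Approximating the Best Nash Equilibrium in $n^{o(\log n)}$-Time Breaks the Exponential Time Hypothesis," in *Proceedings of SODA*.

Bronshtein, E. M. (1976): "$\varepsilon$-Entropy of Convex Sets and Functions," *Siberian Mathematical Journal*, 17.

Chen, J., X. Huang, I. A. Kanj, and G. Xia (2006): "Strong Computational Lower Bounds via Parameterized Complexity," *Journal of Computer and System Sciences*, 72.

Chen, X., X. Deng, and S.-H. Teng (2009): "Settling the Complexity of Computing Two-Player Nash Equilibria," *Journal of the ACM*, 56.

Conitzer, V., and T. Sandholm (2008): "New Complexity Results about Nash Equilibria," *Games and Economic Behavior*, 63.

Deligkas, A., J. Fearnley, and R. Savani (2018): "Inapproximability Results for Approximate Nash Equilibria," arXiv:1608.03574; journal version in *Information and Computation*, 262.

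Echenique, F. (2007): "Finding All Equilibria in Games of Strategic Complements," *Journal of Economic Theory*, 135. Theorem numbers refer to the version of March 15, 2004.

Echenique, F., and A. Edlin (2004): "Mixed Equilibria are Unstable in Games of Strategic Complements," *Journal of Economic Theory*, 118.

Etessami, K., C. Papadimitriou, A. Rubinstein, and M. Yannakakis (2020): "Tarski's Theorem, Supermodular Games, and the Complexity of Equilibria," in *Proceedings of ITCS*; arXiv:1909.03210.

Golowich, N. (2026): "The Fine-Grained Complexity of Approximate Nash Equilibrium and Free Games," arXiv:2609.07136.

Hansen, K. A., T. D. Hansen, P. B. Miltersen, and T. B. Sørensen (2008): "Approximability and Parameterized Complexity of Minmax Values," in *Proceedings of WINE*; arXiv:0806.4344.

Impagliazzo, R., R. Paturi, and F. Zane (2001): "Which Problems Have Strongly Exponential Complexity?," *Journal of Computer and System Sciences*, 63.

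Lipton, R. J., E. Markakis, and A. Mehta (2003): "Playing Large Games Using Simple Strategies," in *Proceedings of EC*.

Müller, J. (2023): "On the Enumeration of Tarski Fixed Points," arXiv:2308.07923.

Smale, S. (1976): "On the Differential Equations of Species in Competition," *Journal of Mathematical Biology*, 3.

van der Vaart, A. W., and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*. Springer, New York.

Van Huyck, J. B., R. C. Battalio, and R. O. Beil (1990): "Tacit Coordination Games, Strategic Uncertainty, and Coordination Failure," *American Economic Review*, 80.
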